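# Stable Linear Fusion of Two Kernel Agents Learns Only Their Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents estimate a function in different reproducing kernel Hilbert spaces (RKHS) $H^1$ and $H^2$, and a fusion center combines their updates linearly, possibly with memory. The kernels are arbitrary continuous kernels on a connected domain. Under mild nondegeneracy assumptions, we prove that stability forces the fused updates of the two agents to be parallel at every input. Otherwise, a periodic sequence of noiseless observations makes the estimates diverge exponentially. Consequently, adding the updates is stable if and only if the kernels are proportional. A stable rule that uses both agents is limited by a weighted intersection of $H^1$ and $H^2$, and this limit is attained. In finite dimension, no stable rule learns $H^1+H^2$ unless one agent already has the whole space. For smooth kernels, and for radial kernels in dimension at least two, divergence in mean also occurs with independent inputs from almost identical distributions.

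## 1 Introduction

### 1.1 Motivation and Related Work

Agents with different features can together represent functions that neither can represent alone. Raghavan and Johansson [1, 2, 3] built an estimation architecture on this observation. Each agent takes a regularized least squares step in its own RKHS, called its knowledge space, and a center fuses the results in $H^1+H^2$. For finite dimensional spaces, [1] obtains a convergent subsequence of estimates by bounding the estimation operators uniformly. The data must satisfy a square summability condition, and the limit is not identified with the true function. The authors ask for an infinite dimensional theory, and whether the agents can learn from each other.

When all agents share a kernel, collaborative regression has strong guarantees [4, 5, 6]. To treat different models, [6] first matches their kernels. Afonin and Karimireddy [7] study model exchange between two different kernels, and state that alternating distillation always decays to zero.

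The closest instability results come from two other fields. In finite dimensional adaptive filters, an update direction that differs from the regressor can cause divergence for suitably chosen regressors [8, 9, 10]. In approximation theory, there are singular interpolation matrices whose radial basis functions have unequal scales [11]. These results do not determine which pairs of kernels can be fused. Here the regressors are confined to the image of a feature map, which may be a nowhere differentiable curve in an infinite dimensional space. Moreover, the center is free to design its operators.

### 1.2 Objective and Contributions

Our objective is to determine what stable linear fusion can learn. The contributions are as follows.

1. Stability forces the updates of the agents to be parallel after fusion (Theorem 5.4). No smoothness, stationarity or finite dimensionality is assumed.
2. Adding the updates is stable exactly for proportional kernels (Corollary 5.5).
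3. The knowledge that both agents can contribute is a weighted intersection of their spaces (Corollary 5.6). In the finite dimensional setting of [1], a sum larger than both spaces cannot be learned stably (Corollary 5.7).
4. For smooth or radial kernels, no special ordering of the data is needed (Theorem 5.9). For smooth kernels, alternating distillation can also diverge, contrary to [7] (Corollary 5.10).

The main proof rests on one mechanism. Near a zero of the error, the agents can be made to pull in opposite directions. Their corrections cancel at the sampled location but not elsewhere. Repeating this on nested neighborhoods multiplies the remainder by $3/2$ at each scale, and a trace argument then produces a periodic input.

### 1.3 Outline

Sections 2 and 3 give the problems and the algorithms. Section 4 represents blocks of iterations by operators. Section 5 contains the results, Section 6 gives examples, and Section 7 concludes. Two lemmas are proved in the Appendix.

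## 2 Problem Formulation

### 2.1 The Estimation Problem

Let $\mathcal X\subset\mathbb R^d$ be closed and connected, with more than one point. Agent $i\in\{1,2\}$ has a continuous positive semidefinite kernel $K^i$ with $K^i(x,x)>0$ and RKHS $H^i$. We write $K^i_x=K^i(\cdot,x)$. The fusion space $H=H^1+H^2$ has kernel $K=K^1+K^2$ [12], and $\|\cdot\|$ denotes its norm.

At iteration $n$, Agent $i$ receives $x^i_n\in\mathcal X$ and the exact value $y^i_n=f^*(x^i_n)$, where $f^*\in H$. The center holds an estimate $f_n$, with error $e_n=f_n-f^*$. For finite $X\subset\mathcal X$, we put $\|e\|_X=\max_{x\in X}|e(x)|$.

A *continuum* is a compact connected set with more than one point. We use two standard facts [13].

- Any two points of a continuum are joined within it by a finite chain with arbitrarily short steps.
- If $Y$ is $\mathcal X$ or a continuum, every neighborhood in $Y$ of a point contains a continuum through that point.

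### 2.2 The Analysis Problems

**Definition 1.** An algorithm is *stable on* a subspace $\mathcal R\subset H$ if $\sup_n\|e_n\|<\infty$ for every $e_0\in\mathcal R$ and every input sequence taking finitely many values.

This is a weak requirement: there is no noise, and the bound may depend on the sequence.

**Problem 1.** Find the restrictions that stability places on linear fusion.

**Problem 2.** Determine how much of $H^1+H^2$ can be learned stably.

## 3 The Estimation Algorithm

### 3.1 Estimation at Agents

Agent $i$ fits the current residual in its own space:

$$
\Delta^i_n=\arg\min_{g\in H^i}\Big[\big(y^i_n-f_{n-1}(x^i_n)-g(x^i_n)\big)^2+\varrho_n\|g\|_{H^i}^2\Big]
=-\frac{e_{n-1}(x^i_n)}{\varrho_n+K^i(x^i_n,x^i_n)}K^i_{x^i_n}. \tag{1}
$$

This is the step of [1], taken from the fused estimate. Rescaling $K^i$ accounts for parameters $\varrho_n>0$ that differ between the agents by a constant factor.

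### 3.2 Fusion at Fusion Center

A *rule* is a family of bounded operators $U^i_k:H^i\to H$, $k\ge0$, with $\sum_kR^k\|U^i_k\|<\infty$ for some $R>1$. The center computes

$$
f_n=f_{n-1}+\sum_{i=1,2}\sum_{k=0}^{n-1}U^i_k\Delta^i_{n-k}. \tag{2}
$$

This includes averaging, refitting on fixed points, delays and momentum. A rule is *memoryless* if $U^i_k=0$ for $k\geq1$. The *additive rule* is memoryless, with $U^i_0$ the inclusion. We put $U^i=\sum_kU^i_k$ and consider two regimes.

- **(C)** $\varrho_n=\varrho$ is constant and the rule is arbitrary. Put $c^i(x)=1/(\varrho+K^i(x,x))$.
- **(V)** $\varrho_n\to\infty$, $\Gamma_n=\sum_{k\le n}1/\varrho_k\to\infty$, and the rule is memoryless. Put $c^i(x)=1$.

Define

$$
G^i_{k,x}=c^i(x)U^i_kK^i_x,\qquad G^i_x=\sum_kG^i_{k,x},\qquad G_x=G^1_x+G^2_x,\qquad s(x)=G_x(x).
$$

These depend continuously on $x$, the first three in the norm of $H$. The function $G^i_x$ is the eventual direction in which an observation of Agent $i$ at $x$ moves the estimate. Let $\mathcal R$ be the span of all $G^i_x$. We call the rule *stable* if it is stable on $\mathcal R$.

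We use two assumptions.

- **(A1)** A single value can be learned. In (C), this means that $e_n(x)\to0$ whenever both agents always sample the same point $x$. In (V), it means that $s(x)>0$ for all $x$.
- **(A2)** $\dim\mathcal R\ge3$, and the restriction of $\mathcal R$ to every continuum in $\mathcal X$ has dimension at least 2.

Appendix A.1 shows that (A1) implies $s>0$ in (C) as well. If $\mathcal R$ is dense in $H$, then (A2) is equivalent to the same property of $H$. That property holds, for example, when $K$ is strictly positive definite.

**Definition 2.** A rule is *aligned* if $G^1_x$ and $G^2_x$ are linearly dependent for every $x$.

*Remark 1.* In [1], Agent $i$ starts from a downloaded function $D^if_{n-1}$. With fixed parameters, that algorithm has the form $f_n=Ff_{n-1}+\sum_iU^i\Delta^i_n$, with $D^i$ and $F$ linear. Suppose a scheme of this form stays at $f^*$ once it is there, for all targets and inputs. Then

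$$
(F-I)f+(f-D^1f)(x)\,G^1_x+(f-D^2f)(y)\,G^2_y=0
$$

for all $f\in H$ and $x,y\in\mathcal X$. Thus $(f-D^if)(x)\,G^i_x$ is independent of $x$, so it vanishes if $U^i$ has rank at least 2. If both ranks are at least 2, then $F=I$ and the scheme coincides with (1)–(2). Other linear downloads therefore give no further schemes of such ranks that preserve the true function.

## 4 Abstraction of the Algorithm

We assume (A1) throughout Sections 4 and 5.1.

### 4.1 Operators for Blocks of Iterations

For a function $f$ and points $x,y,z\in\mathcal X$, put

$$
P_zf=f-\frac{f(z)}{s(z)}G_z,\qquad A_{x,y}f=f(x)G^1_x+f(y)G^2_y .
$$

The operator $P_z$ describes a long stay of both agents at $z$. To describe a stay of length $L$ with Agent 1 at $x$ and Agent 2 at $y$, let

$$
\mathbf G_k(x,y)=\begin{pmatrix}G^1_{k,x}(x)&G^2_{k,y}(x)\\ G^1_{k,x}(y)&G^2_{k,y}(y)\end{pmatrix}.
$$

In (C), $L\ge0$ is an integer, and we set

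$$
N_0=I,\qquad N_n=N_{n-1}-\sum_{k=0}^{n-1}\mathbf G_kN_{n-1-k},\qquad M_L=\sum_{n=0}^{L-1}N_n .
$$

In (V), $L\geq0$ is real, and $M_L=\int_0^L\exp(-t\mathbf G_0)\,dt$. In both regimes, define

$$
S^L_{x,y}f=f-\alpha G^1_x-\beta G^2_y,\qquad 
\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=M_L(x,y)\begin{pmatrix}f(x)\\ f(y)\end{pmatrix}. \tag{3}
$$

Here $\alpha$ and $\beta$ are the errors accumulated by the two agents during the stay.

The matrix $M_L(x,y)$ is continuous in $(x,y)$. Since $\mathbf G_k(x,x)$ has equal rows,

$$
(1,-1)\,M_L(x,x)=L\,(1,-1). \tag{4}
$$

Also, $M_1=I$ in (C), and $M_L/L\to I$ as $L\to0$ in (V). Hence

$$
I\in\operatorname{span}_L M_L(x,y). \tag{5}
$$

**Definition 3.** A *word* is a finite product of operators $P_zS^L_{x,y}$. It is *supported on* $X$ if all its points belong to $X$, in which case it acts on $\mathbb R^X$. The set of convex combinations of words is denoted by $\mathcal W$.

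The identity and each $P_z$ are words, and $\mathcal W$ is closed under composition.

For $y$ near $x$, both $G_x(y)$ and $G_y(x)$ are positive. By connectedness, any $x,z$ are therefore joined by points $v_0=x,\dots,v_l=z$ with $G_{v_{j-1}}(v_j)\ne0$. For such a chain,

$$
(I-P_{v_l})\cdots(I-P_{v_0})f=c\,f(x)\,G_z,\qquad c\ne0. \tag{6}
$$

### 4.2 Realization by the Algorithm

**Lemma 4.1.** Let $W$ be a word supported on a finite set $X$.

(i) In (C), suppose that $W$ has spectral radius greater than 1 on $\mathbb R^X$. Then some periodic input with values in $X$ gives $\limsup_n\|e_n\|_X^{1/n}>1$ for every $e_0$ outside a closed subspace of $H$ that does not contain $\mathcal R$.

(ii) In (V), for each $\epsilon>0$ there are $n_0$ and $T$ with the following property. For every $n\ge n_0$, some inputs in $X$ at iterations $n+1,\dots,n'$ satisfy $\Gamma_{n'}-\Gamma_n\le T$ and $\|e_{n'}-We_n\|_X\le\epsilon\|e_n\|_X$.

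The proof is in Appendix A.1.

## 5 Stability of the Algorithm

### 5.1 Unboundedness of the Estimation Operators

The disagreement of the agents at $x$ is the function

$$
E_x=P_xG^1_x=-P_xG^2_x\in\mathcal R .
$$

It vanishes at $x$. The rule is aligned exactly when $E_x=0$ for every $x$. For a finitely supported measure $\eta$, write $E\eta=\int E_x\,d\eta(x)$.

**Lemma 5.1.** Let $B\subset\mathcal X$ be a continuum and $t>0$. Suppose that $f\in H$ has a zero in $B$, and that for some $u\in B$,

$$
|f(u)|>t\max_{x\in B}|E_x(u)|. \tag{7}
$$

For every $\epsilon>0$, there are $W\in\mathcal W$ and a finitely supported positive measure $\eta$ on $B$ of mass $t$ such that $Wf$ has a zero in $B$ and $\|Wf-f-E\eta\|\le\epsilon$.

*Proof.* Put $C=1+\max_{z\in B}\|G_z\|/s(z)$ and fix a positive integer $L$. Suppose that $x,y\in B$, $z\in\{x,y\}$, $g(x)=0$ and $g(y)=r$. By (3),

$$
P_zS^L_{x,y}g=P_zg-\alpha P_zG^1_x-\beta P_zG^2_y,\qquad (\alpha,\beta)^{\mathsf T}=rM_L(x,y)(0,1)^{\mathsf T}.
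$$

As $|x-y|\to0$, the differences $P_zG^1_x-E_x$ and $P_zG^2_y+E_x$ tend to zero uniformly on $B$. By (4), the right side is $P_zg+LrE_x+o(1)r$. Exchanging the agents gives $P_zS^L_{y,x}g=P_zg-LrE_x+o(1)r$. The $o(1)$ terms do not depend on $g$.

Hence there is $h>0$ such that, whenever $|x-y|<h$, one of these two words, say $Q$, satisfies

$$
(Qg)(z)=0,\qquad \big\|Qg-g-L|r|E_x\big\|\le C|r|. \tag{8}
$$

The constant $C$ does not depend on $L$.

Take a chain $x_0,\dots,x_m=u$ in $B$ with $f(x_0)=0$ and steps shorter than $h$. Start with $g_0=f$. Obtain $g_j$ from $g_{j-1}$ by applying (8) with $x=x_{j-1}$ and $y=z=x_j$. Put

$$
r_j=g_{j-1}(x_j),\qquad \eta_j=\sum_{k\le j}L|r_k|\delta_{x_{k-1}},
$$

and let $t_j$ be the mass of $\eta_j$. Then $g_j(x_j)=0$ and $\|g_j-f-E\eta_j\|\le Ct_j/L$.

If $t_m\le t$, evaluation at $u$ gives

$$
|f(u)|\le t\max_{x\in B}|E_x(u)|+\sqrt{K(u,u)}\,Ct/L .
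$$

For large $L$ this contradicts (7). So there is a first $j$ with $t_j>t$.

Replace step $j$ by $(1-\lambda)I+\lambda Q$, where $Q$ now uses $z=x_{j-1}$ and $\lambda L|r_j|=t-t_{j-1}$, and stop there. The result vanishes at $x_{j-1}$, the total mass is $t$, and the error is at most $Ct/L$. Taking $L$ large proves the lemma. ∎

Condition (7) limits the gain on a single continuum. The next proof removes this limit. It chooses the scales from coarse to fine, and uses them from fine to coarse.

**Proposition 5.2.** If (A2) holds and the rule is not aligned, there are $f\in\mathcal R$ and $z\in\mathcal X$ such that $|(Wf)(z)|$ is unbounded over words $W$.

*Proof.* By convexity, it suffices to prove unboundedness over $\mathcal W$. Choose $x_0,z$ with $a=E_{x_0}(z)\ne0$, and a continuum $B_1\ni x_0$ on which $E_x(z)/a\ge1/2$. Every positive measure $\eta$ on $B_1$ of mass $t$ then satisfies

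$$
|(E\eta)(z)|\ge |a|t/2. \tag{9}
$$

Given $B_k$, let $m_k=\max_{x,u\in B_k}|E_x(u)|$. If $m_k>0$, take a maximizing pair $(x_k,u_k)$. Choose a continuum $B_{k+1}\subset B_k$ through $x_k$ such that

$$
E_x(u_k)/E_{x_k}(u_k)\ge3/4\qquad\text{for all }x\in B_{k+1}. \tag{10}
$$

*Case 1: some $m_k$ is zero.* By (A2), some $f\in\mathcal R$ has a zero in $B_k$ without vanishing on all of $B_k$. Then (7) holds for every $t$, and Lemma 5.1 and (9) give the claim.

*Case 2: every $m_k$ is positive.* By compactness, there is $\xi\in\bigcap_kB_k$. Let $f=E_\xi$ and $b=\max_{u\in B_1\cup\{z\}}\sqrt{K(u,u)}$. Fix $n$, and take $\epsilon>0$ with $bn\epsilon<\min(1,m_n/4)$.

For $k=n+1,n,\dots,1$, we construct $W_k\in\mathcal W$ and a positive measure $\eta_k$ on $B_k$ of mass $(3/2)^{n+1-k}$, such that $W_kf$ has a zero in $B_k$ and

$$
\|W_kf-E\eta_k\|\le(n+1-k)\epsilon .
$$

Start with $W_{n+1}=I$ and $\eta_{n+1}=\delta_\xi$. Suppose that stage $k+1$ has mass $\tau\ge1$. By (10) and $m_k\ge m_n$,

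$$
|(W_{k+1}f)(u_k)|\ge\tfrac34\tau m_k-bn\epsilon>\tfrac12\tau m_k .
$$

Lemma 5.1 therefore applies to $W_{k+1}f$ on $B_k$ with $t=\tau/2$, and gives stage $k$.

Finally, (9) yields $|(W_1f)(z)|\ge\frac{|a|}{2}(3/2)^n-1$. The claim follows because $f$ does not depend on $n$. ∎

**Lemma 5.3.** Under (A2), for every $z$ the space $\mathcal D=\operatorname{span}\{WG_z: W\text{ a word}\}$ contains $\mathcal R$.

*Proof.* The space $\mathcal D$ is invariant under words, so by (6) it contains every $G_x$. Let $f\in\mathcal D$. Since $S^L_{x,y}f$ and $P_zS^L_{x,y}f$ differ by a multiple of $G_z$, we have $S^L_{x,y}f\in\mathcal D$. By (3) and (5), $A_{x,y}f\in\mathcal D$.

Suppose that $\dim\mathcal D=1$. Its generator is proportional to every $G_x$, so it has no zero. Applying $A_{x,z}$ shows that every $G^1_x$, and hence every $G^2_x$, lies in $\mathcal D+\mathbb RG^2_z$. This contradicts $\dim\mathcal R\ge3$.

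Thus for each $x$ there are $g\in\mathcal D$ and $y$ with $g(x)=0$ and $g(y)=1$. Then

$$
A_{x,y}\big(G_x-G_x(y)g\big)=s(x)G^1_x .
$$

So $G^1_x$ and $G^2_x=G_x-G^1_x$ belong to $\mathcal D$. ∎

### 5.2 Main Result

**Theorem 5.4.** Let a rule satisfy (A1) and (A2), and suppose that it is not aligned.

(i) In regime (C), there is a periodic input sequence, with values in a finite set $X$, such that

$$
\limsup_{n\to\infty}\|f_n-f^*\|_X^{1/n}>1
$$

for every initial error outside a closed subspace of $H$ that does not contain $\mathcal R$.

(ii) In regime (V), for every nonzero initial error there are $c>0$ and an input sequence with values in a finite set $X$ such that $\|f_n-f^*\|_X\ge\exp(c\Gamma_n)$ for infinitely many $n$.

In particular, every stable rule satisfying (A1) and (A2) is aligned.

*Proof.* Take $f$ and $z$ from Proposition 5.2. By Lemma 5.3, $f$ is a finite linear combination of functions $WG_z$. Hence $(WG_z)(z)$ is unbounded over words. Fix a word $W$ such that $\kappa=(WG_z)(z)/s(z)$ satisfies $|\kappa|>2$. The operator

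$$
Z=W-WP_z,\qquad Ze=\frac{e(z)}{s(z)}WG_z,
$$

has rank one, and $(Ze)(z)=\kappa e(z)$. Let the finite set $X$ contain $z$ and the points of $W$.

(i) On $\mathbb R^X$, the operator $Z^k$ has trace $\kappa^k$ and is a signed sum of $2^k$ words. If every word supported on $X$ had spectral radius at most 1, we would have $|\kappa|^k\le2^k|X|$ for all $k$. This is false, so Lemma 4.1(i) applies to some word.

(ii) Enlarge $X$ so that $e_0\neq0$ on $X$ and the restrictions of the $G^i_x$, $x\in X$, span at least three dimensions. Then add a chain as in (6) from each point to $z$. The added points already lie on such chains.

For $x\in X$, with its chain $v_0,\dots,v_l$, we have

$$
\big(Z^k(I-P_{v_l})\cdots(I-P_{v_0})e\big)(z)=c_x\kappa^ke(x),\qquad c_x\ne0 .
$$

The operator on the left is a signed sum of $2^{k+l+1}$ words. Take $k$ large, and take $x$ where $|e|$ is largest. We obtain a finite list of words such that each $e\in\mathbb R^X$ satisfies $\|W'e\|_X\ge3\|e\|_X$ for some $W'$ in the list.

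By Lemma 4.1(ii) with $\epsilon=1$, after some iteration $n_0$ we can repeatedly double $\|e_n\|_X$. Each doubling increases $\Gamma_n$ by a bounded amount. This gives the asserted growth, provided that the error is still nonzero on $X$ at iteration $n_0$.

To ensure this, let $e\ne0$ on $X$. If $e(x)=0$ for some $x\in X$, the input $(x,x)$ leaves $e$ unchanged. Otherwise, suppose that every input annihilates $e$ on $X$. Then $e=a_xG^1_x+b_yG^2_y$ on $X$ for all $x,y\in X$, with $a_x,b_y\neq0$. The restrictions of the $G^i_x$ then span at most two dimensions, a contradiction. ∎

**Corollary 5.5.** Suppose that $H$ has the property in (A2). In either regime, the additive rule is stable if and only if $K^1$ is a constant multiple of $K^2$. In that case, $\|e_n\|$ is nonincreasing for every target and every input sequence.

*Proof.* Here $\mathcal R$ is dense in $H$. Assumption (A1) holds because $s>0$, and in (C) also $s<2$. By Theorem 5.4, stability gives $K^1(u,x)=w(x)K^2(u,x)$ for some function $w$. Symmetry gives $w(u)=w(x)$ whenever $K^2(u,x)\ne0$. So $w$ is locally constant, and hence constant.

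Conversely, for proportional kernels, each agent subtracts from the error its image under a positive rank one operator on $H$, of norm $K^i(x,x)/(\varrho_n+K^i(x,x))<1$. Thus $e_n=(I-A)e_{n-1}$ with $0\le A\le2I$. ∎

*Remark 2.* Connectedness cannot simply be dropped: on a finite set, the additive rule is stable for any two diagonal kernels. Linearity also matters. If $K^i$ is strictly positive definite, a nonlinear center can recover the private data point from a nonzero update (1).

### 5.3 Knowledge Transfer

For a continuous function $w$ with $0<w\le1$, define the RKHS

$$
V_w=H^1\cap wH^2,\qquad \|g\|_w^2=\|g\|_{H^1}^2+\|g/w\|_{H^2}^2 .
$$

**Corollary 5.6.** Let $\mathcal X$ be compact.

(i) Suppose that a stable rule satisfies (A1) and (A2), and uses both agents everywhere, that is, $G^i_x\ne0$ for all $i,x$. Then the range of $(U^1)^*$ lies in some $V_w$. In particular, $\dim\mathcal R\le\dim V_w$.

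(ii) For each $w$, there is a stable memoryless rule with $\mathcal R$ dense in $V_w$. In (C), for all inputs and all $e_0\in V_w$, it satisfies

$$
\sum_{n\ge1}\sum_{i=1,2}e_{n-1}(x^i_n)^2\le C\|e_0\|_w^2,
$$

where $C$ depends only on $\varrho$ and the kernels.

*Proof.* (i) Alignment gives $U^1K^1_x=w(x)U^2K^2_x$, with $w$ continuous and nowhere zero. Taking inner products with $h\in H$ gives $(U^1)^*h=w\,(U^2)^*h$. Multiplying $w$ by a constant puts it in $(0,1]$ without changing $wH^2$. Finally, $\mathcal R$ lies in the range of $U^1$, which has the same rank as its adjoint.

(ii) Let $Q$ be the kernel of $V_w$. Define contractions $J^i:V_w\to H^i$ by $J^1g=g$ and $J^2g=g/w$. Let $U^i$ be $(J^i)^*$ followed by inclusion into $H$. Then $U^1K^1_x=Q_x$ and $U^2K^2_x=Q_x/w(x)$. With inputs $(x,y)$, one iteration acts on $V_w$ as $I-A$, where

$$
A=\frac{Q_x\otimes Q_x}{\varrho_n+K^1(x,x)}+\frac{Q_y\otimes Q_y}{w(y)(\varrho_n+K^2(y,y))}.
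$$

Since $Q(x,x)\le K^1(x,x)$ and $Q(y,y)\le w(y)^2K^2(y,y)$, both positive terms have norm below 1. The usual least mean squares estimate gives

$$
\|e\|_w^2-\|(I-A)e\|_w^2\ge(2-\|A\|)\langle Ae,e\rangle_w .
$$

This proves stability. In (C), $2-\|A\|$ and the two coefficients of $A$ are bounded away from zero, and summing over $n$ proves the bound. ∎

If $\dim H<\infty$ and $e_n\to0$ along a bounded input sequence, then (2) gives $e_0\in\mathcal R$. A rule that can learn every target must therefore have $\mathcal R=H$.

**Corollary 5.7.** Let $H$ be finite dimensional with the property in (A2), and suppose that $H^1\ne H$ and $H^2\ne H$. Then every rule satisfying (A1) and $\mathcal R=H$ diverges as in Theorem 5.4.

*Proof.* Suppose that such a rule is aligned. Then $U^iK^i_x=v^i(x)G_x$, where $v^1$ and $v^2$ are continuous and have no common zero. The $G_x$ span $H$, so

$$
V=\{x\mapsto\langle h,G_x\rangle:h\in H\}
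$$

has dimension $\dim H$. Also $v^iV=(U^i)^*H\subset H^i$.

Choose a finite set on which the elements of $V$ are determined. Choose $t$ so that $v=v^1+tv^2$ has no zero on that set. Then $vV\subset H$ has full dimension, so $vV=H$. Since $K(x,x)>0$, the function $v$ has no zero at all.

Multiplication by $v^i/v$ thus maps $H$ into $H^i$. Each value $(v^i/v)(x)$ is an eigenvalue of the adjoint of this operator on $H$, with eigenvector $K_x$. So $v^i/v$ takes finitely many values, and is constant by connectedness. One of the two constants is nonzero, which gives $H^i=H$, a contradiction. ∎

### 5.4 Random Inputs and Fixed Data Sets

For finite sets $S$ and $T$, write $K^i_{ST}=(K^i(x,y))_{x\in S,\,y\in T}$.

**Lemma 5.8.** Let $K^1,K^2$ be $C^1$ positive semidefinite kernels on a connected open set $\Omega$ that are not proportional. Suppose that $K^1(x,y)^2<K^1(x,x)K^1(y,y)$ for $x\ne y$. Then there are disjoint nonempty finite sets $S,T\subset\Omega$ with

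$$
\det\mathbf G<0,\qquad \mathbf G=\begin{pmatrix}K^1_{SS}&K^2_{ST}\\ K^1_{TS}&K^2_{TT}\end{pmatrix}.
$$

The proof, in Appendix A.2, moves one point past another, in the spirit of Mairhuber's argument [14].

**Theorem 5.9.** Consider the additive rule in regime (C), with each $K^i(x,x)$ constant in $x$. Assume one of the following.

(a) The hypotheses of Lemma 5.8 hold on some $\Omega\subset\mathcal X$.

(b) $d\ge2$, the $K^i(x,y)=k^i(|x-y|)$ are kernels on $\mathbb R^d$, and $\int_0^\infty r|k^1(r)|\,dr<\infty$. The set $\mathcal X$ contains a planar disc of radius $a$, and $k^1,k^2$ are not proportional on $[0,a)$.

Then for every $\delta\in(0,1]$ there are probability measures satisfying $|\mu^1-\mu^2|\le\delta(\mu^1+\mu^2)$, an initial error $e_0\ne0$ and $\lambda>1$ such that independent inputs $x^i_n\sim\mu^i$ give $\mathbb Ee_n=\lambda^ne_0$.

*Proof.* Put $K^\pm=\frac{1\pm\delta}{2}c^1K^1+\frac{1\mp\delta}{2}c^2K^2$.

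In case (a), Lemma 5.8 applies to $(K^+,K^-)$. Let $\pi_S$ and $\pi_T$ be uniform on the resulting sets, and put

$$
\mu^1=\tfrac{1+\delta}{2}\pi_S+\tfrac{1-\delta}{2}\pi_T,\qquad 
\mu^2=\tfrac{1-\delta}{2}\pi_S+\tfrac{1+\delta}{2}\pi_T .
$$

Then $\mathbb Ee_n=(I-\bar A)^ne_0$, where

$$
\bar Ae=\int e(x)K^+_x\,d\pi_S(x)+\int e(x)K^-_x\,d\pi_T(x).
$$

Let $D$ be the diagonal matrix of the weights of $\pi_S$ and $\pi_T$. Let $g_k$ be the kernel sections that give the columns of $\mathbf G$. Since $\det(\mathbf GD)<0$, there are $\kappa>0$ and a real $v\ne0$ with $\mathbf GDv=-\kappa v$. The function $e_0=\sum_kD_{kk}v_kg_k$ has values $-\kappa v$ on $S\cup T$. Hence $\bar Ae_0=-\kappa e_0$, and we take $\lambda=1+\kappa$.

In case (b), restrict to the plane of the disc, with the origin at its center. By Schoenberg's representation [15], $k^i(r)=\int J_0(r\omega)\,dF^i(\omega)$ for a finite positive measure $F^i$, where $J_0$ is the Bessel function. The average of $K^i_y$ over the circle of radius $r'$ is radial, and its value at radius $r$ is

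$$
\bar K^i(r,r')=\int J_0(r\omega)J_0(r'\omega)\,dF^i(\omega).
$$

Since $|J_0(t)|,|J_0'(t)|\le Ct^{-1/2}$, dominated convergence shows that $\bar K^i$ is $C^1$ on $(0,a)^2$. Letting $r'\to0$ shows that $\bar K^1$ and $\bar K^2$ are not proportional.

The integrability assumption makes $F^1$ absolutely continuous. By analyticity, $J_0(r\,\cdot)$ and $J_0(r'\,\cdot)$ are then linearly independent in $L^2(F^1)$ for $r\ne r'$. So Lemma 5.8 applies to $(\bar K^+,\bar K^-)$ on $(0,a)$. Repeat the argument for (a), replacing each point by the uniform distribution on the corresponding circle. ∎

In alternating distillation [7], each agent performs ridge regression on the predictions of the other, entirely within its own space. With ridge parameter $c$, one round multiplies the labels on $S$ by

$$
\mathbf P=K^2_{ST}(cI+K^2_{TT})^{-1}K^1_{TS}(cI+K^1_{SS})^{-1}.
$$

**Corollary 5.10.** Under the hypotheses of Lemma 5.8, there are $S$ and $T$ such that $\mathbf P$ has a real eigenvalue greater than 1 for all small $c>0$.

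*Proof.* For small $c$, the Schur complement formula gives

$$
0>\det(cI+\mathbf G)=\det(cI+K^1_{SS})\det(cI+K^2_{TT})\det(I-\mathbf P).
$$

Thus $\det(\lambda I-\mathbf P)$ changes sign on $(1,\infty)$. ∎

The decay to zero asserted in [7, Proposition 2] therefore fails for every such pair of kernels.

## 6 Numerical Example

Take the Gaussian kernels $K^1(x,y)=p^{(x-y)^2}$ and $K^2(x,y)=q^{(x-y)^2}$, with $S=\{1,2\}$ and $T=\{0\}$. Then

$$
\mathbf G=\begin{pmatrix}1&p&q\\ p&1&q^4\\ p&p^4&1\end{pmatrix},\qquad
\det\mathbf G=(1-p^2)(1-\kappa),\qquad \kappa=pq(1+p^2)-p^2q^4 .
$$

For $p=0.95$ and $q=0.8$, we get $\kappa=1.076236$. This is the nonzero eigenvalue of $\mathbf P$ at $c=0$. One hundred rounds of distillation on these three points multiply the corresponding labels by more than 1500.

Next take the features used in [1], $H^1=\operatorname{span}\{1,x,x^2\}$ and $H^2=\operatorname{span}\{e^x,e^{-x}\}$, and let both agents sample a common interval. By Corollary 5.7, no stable rule satisfying (A1) learns the five dimensional fusion space. Moreover, $\dim V_w\le1$ for every $w$, because $e^{2x}$ is not a rational function.

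## 7 Conclusion and Future Work

The sum of the knowledge spaces describes what two agents can represent together. What they can learn together by stable linear fusion is governed by their intersection. This holds for continuous kernels of finite or infinite rank. For a rule that is not aligned, neither memory at a constant step size nor vanishing step sizes without memory prevent divergence.

Three questions remain open. We have not determined which aligned rules are stable, beyond Corollaries 5.5 and 5.6. Our proofs need a common input region and time-invariant fusion operators, so they do not cover disjoint regions or arbitrary time variation. Finally, we do not know whether Theorem 5.9 holds for all continuous, strictly positive definite, nonproportional kernels when $d\geq2$.

## Appendix

### A.1 Proof of Lemma 4.1

(i) Let the state be $\sigma=(e,p_1,p_2,\dots)$, where $p_k\in\mathbb R^X$ is the correction already scheduled for $k$ iterations ahead. Use the Banach norm $\|e\|_X+\|p\|$, with $\|p\|=\sum_kR^k\|p_k\|_X$. Put $A^{(k)}e=e(x)G^1_{k,x}+e(y)G^2_{k,y}$. The input $(x,y)$ acts by the bounded operator $\mathbf T_{x,y}$ given by

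$$
e'=e+p_1-A^{(0)}e,\qquad p_k'=p_{k+1}-A^{(k)}e .
$$

Let $\iota e=(e,0,0,\dots)$ and $J\sigma=e+\sum_kp_k$. Then

$$
J\sigma'=J\sigma-A_{x,y}e,\qquad \|p'\|\le R^{-1}\|p\|+C\|e\|_X . \tag{11}
$$

In particular, $J\mathbf T_{x,y}^L\iota=S^L_{x,y}$.

Under the constant input $(z,z)$, the values $r_n=e_n(z)$ satisfy

$$
\chi(\zeta)\sum_{n\ge0}r_n\zeta^n=e(z)+\sum_{k\ge1}p_k(z)\zeta^k,\qquad
\chi(\zeta)=1-\zeta+\zeta\sum_{i,k}G^i_{k,z}(z)\zeta^k .
$$

The function $\chi$ is analytic for $|\zeta|<R$. By (A1), the Taylor coefficients of $1/\chi$ tend to zero, so $\chi$ has no zero in the closed unit disc. Since $\chi(0)=1$, it follows that $s(z)=\chi(1)>0$.

Cauchy's estimate gives $|r_n|\le C\theta^n\|\sigma\|$ for some $\theta<1$. By (11), the scheduled corrections tend to zero, and $e_n$ tends to $J\sigma$ minus a multiple of $G_z$. Both limits are uniform for $\|\sigma\|\le1$. The second limit vanishes at $z$, so $\mathbf T_{z,z}^m\to\iota P_zJ$ in operator norm.

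Replace each factor $P_zS^L_{x,y}$ of $W$ by $\mathbf T_{z,z}^m\mathbf T_{x,y}^L$. The product $\mathbf W_m$ is the transition operator of a finite input string. It converges in norm to a finite rank operator $\mathbf W$ with $\mathbf W\iota=\iota W$.

Complexify, and let $Wv=\lambda v$ with $v\neq0$ and $|\lambda|>\lambda_0>1$. Since $v=(W-I)v/(\lambda-1)$, its real and imaginary parts are restrictions of elements of $\mathcal R$. Take a small disc around $\lambda$, contained in $\{|\zeta|>\lambda_0\}$, that isolates $\lambda$ in the spectrum of $\mathbf W$. The associated Riesz projections $\Pi_m$ of $\mathbf W_m$ converge to that of $\mathbf W$. Fix $m$ with $\Pi_m\iota v\ne0$.

The closed subspace $\{e_0\in H:\Pi_m\iota(e_0|_X)=0\}$ does not contain $\mathcal R$. For $e_0$ outside it, $\|\mathbf W_m^k\iota e_0\|\ge c\lambda_0^k$ with $c>0$. By (11), the state after $n$ iterations has norm at most $C\max_{j\le n}\|e_j\|_X$. Repeating the string therefore gives the claim.

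(ii) On $\mathbb R^X$, the input $(x,y)$ at iteration $n$ acts as $I-\varrho_n^{-1}(A_{x,y}+o(1))$. Hold this input until $\Gamma$ has increased by at least $L$. As the starting time tends to infinity, the product of these matrices tends to $\exp(-LA_{x,y})=S^L_{x,y}$. Also, $\exp(-tA_{z,z})\to P_z$ as $t\to\infty$, because $s(z)>0$. Approximating the finitely many factors of $W$ in this way proves the claim. ∎

### A.2 Proof of Lemma 5.8

Put $D_x=K^2_x-\frac{K^2(x,x)}{K^1(x,x)}K^1_x$. By the symmetry argument in Corollary 5.5, the open set $O=\{x:D_x\ne0\}$ is nonempty. For $x\in O$ and a direction $v$, define

$$
\ell(f)=\partial_vf(x)-f(x)\frac{\partial_vK^1_x(x)}{K^1(x,x)},\qquad
\tilde K(u,z)=K^1(u,z)-\frac{K^1(u,x)K^1(x,z)}{K^1(x,x)}.
$$

We can choose $x$ and $v$ so that $\ell(K^1_z)\neq0$ for some $z$. Otherwise, on a small ball in $O$, all ratios $K^1_z/K^1_{z'}$ with $z,z'$ in the ball would have zero gradient. This would contradict the strict inequality in the hypothesis.

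Join $u,z\in\Omega\setminus\{x\}$ by an edge if $\tilde K(u,z)\ne0$. Since $\tilde K(z,z)>0$, nearby points are joined. The graph is therefore connected when $d\ge2$. It is also connected when $d=1$: if $\ell(K^1_z)\ne0$, then $\tilde K(\cdot,z)$ has a simple zero at $x$, so $z$ has neighbors on both sides of $x$.

Let $S=\{x\}\cup Z$ and $T=\{x+hv\}$, with $Z$ finite. Subtract the row of $x$ from the row of $x+hv$, divide by $h$, and let $h\to0$. Elementary row and column operations then give

$$
\lim_{h\to0}\frac{\det\mathbf G}{h}
=K^1(x,x)\det\begin{pmatrix}\ell(D_x)&(\ell(K^1_z))_{z\in Z}\\ (D_x(z))_{z\in Z}&\tilde K_{ZZ}\end{pmatrix}.
$$

If $\ell(D_x)\ne0$, take $Z$ empty. Otherwise, let $Z=(z_1,\dots,z_m)$ be a shortest path in the graph from $\{z:D_x(z)\ne0\}$ to $\{z:\ell(K^1_z)\neq0\}$. By minimality, the first column is nonzero only at $z_1$, the first row is nonzero only at $z_m$, and $\tilde K_{ZZ}$ is tridiagonal. The determinant on the right is then

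$$
\pm D_x(z_1)\,\ell(K^1_{z_m})\prod_{j<m}\tilde K(z_j,z_{j+1})\ne0 .
$$

In both cases the limit is nonzero. Hence $\det\mathbf G<0$ for all small $h$ of one sign. ∎
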